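\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fam}{\mathfrak{F}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Seq}{\mathrm{Seq}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimizing with Accurate Gradients Is as Hard as Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

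\begin{document}
\maketitle

\begin{abstract}
Adaptive data analysis asks that every answer given to an analyst be accurate for the population. In stochastic convex optimization the answers are gradients, and the standard sample-efficient methods do not keep them accurate. Livni asked whether such false discoveries are \emph{necessary} for optimizing at the optimal statistical rate. Lower bounds against a particular analyst, such as Gradient Descent, cannot settle this.

We study all analysts at once. Call an analyst \emph{sound} if it finds an approximate minimizer whenever the gradients it receives are accurate. We show that the best error attainable by a sound analyst and an accurate oracle with $m$ samples equals the minimax average regret of online linear optimization over $m$ rounds, up to constant factors and an additive $\sqrt{\log m/m}$. This holds in every family of geometries closed under products. For deterministic analysts the additive term is necessary too. The lower bound allows randomized analysts, any number of queries, and oracles that see the whole loss function.

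In the Euclidean ball, it follows that deterministic optimization with accurate gradients takes $\Theta(\log(1/\epsilon)/\epsilon^2)$ samples. In other geometries $O(1/\epsilon^2)$ samples suffice to optimize, and to estimate any single gradient, while no dimension-free number of samples suffices to optimize with accurate gradients.
\end{abstract}

\section{Introduction}
Adaptive data analysis \cite{DFH} studies an analyst who reaches a dataset through an oracle. The interaction is deemed successful if every answer is close to its population value. Behind this definition is the premise that conclusions should rest on accurate answers.

Livni \cite{Liv} proposed to test this premise in Stochastic Convex Optimization (SCO). There the analyst wants to minimize $F(w)=\E_{x\sim D}f(w,x)$, and it asks for gradients of $F$. Gradient Descent (GD) finds an $\epsilon$-minimizer from $O(1/\epsilon^2)$ gradients that are accurate to within $O(\epsilon)$. Stochastic Gradient Descent finds one from $O(1/\epsilon^2)$ \emph{examples}, although none of its estimates need be accurate. Livni asked whether this inaccuracy is necessary for the optimal rate. He showed that, in the Euclidean ball, answering $\Theta(1/\epsilon^2)$ queries of a malicious analyst takes $\Omega(1/\epsilon^3)$ samples. He also showed that serving GD takes $\tilde\Omega(1/\epsilon^{2.5})$ samples, if the oracle is post hoc generalizing and has only first-order access to $f$.

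Both bounds fix the analyst. A bound of this kind, however strong, leaves open that another optimizer is cheaper to serve. To decide whether false discoveries are necessary, we have to quantify over every optimizer whose guarantee follows from the accuracy of its gradients. We call such an optimizer \emph{sound}. GD and Mirror Descent are sound, and this is the property used to turn first-order methods into statistical query algorithms \cite{FGV}. We therefore ask:
\begin{center}
Over all sound analysts and all oracles, how many samples does it take\\ to minimize a convex function using only accurate gradients?
\end{center}
As in \cite{Liv}, we are interested in bounds that do not depend on the dimension.

\paragraph{Our contribution}
The answer is given by the \emph{sequential} Rademacher complexity $\Seq_m$ of the geometry, which is the quantity that governs online learning. Our main result, Theorem~\ref{thm:lower}, shows that every sound analyst, served by any accurate oracle with $m$ samples, has error $\Omega(\Seq_m)$. The only structural requirement is that the family of geometries be closed under products. We assume neither post hoc generalization nor first-order access, and the analyst and oracle may be designed together.

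Theorem~\ref{thm:upper} gives a deterministic sound analyst and an oracle with error $O(\Seq_m+\sqrt{\log m/m})$. Theorem~\ref{thm:log} shows that deterministic analysts cannot avoid the second term. For them the rate is thus determined up to a universal constant.

Without the accuracy requirement, the ordinary Rademacher complexity bounds the error. So the price of accuracy depends on the gap between online and statistical learning. In the Euclidean ball it is only a logarithmic factor. For losses that are Lipschitz in an averaged Kolmogorov distance it is infinite: the problem is learnable from $16/\epsilon^2$ samples, yet no dimension-free sample size lets a sound analyst reach a small constant error. Every polynomial price in between also occurs.

\paragraph{Relation to earlier work}
The known attacks on adaptive data analysis \cite{HU,SU,LT} use an analyst who works against the oracle and holds secrets about the distribution. The models of \cite{Eld,NST} remove the secrets but keep the hostile analyst. Here the analyst cooperates with the oracle, so the whole attack has to be written into the distribution. It also has to remain hidden from an oracle that can inspect every sampled function. This is the difficulty that led to the first-order access assumption in \cite{Liv}. We keep from that work the idea of encoding a state machine in a maximum of affine functions, and we replace fingerprinting codes with an exact symmetry of the sample.

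Sequential complexities also arise in bounds on the \emph{number of queries} in convex optimization \cite{BGMM}, whereas our queries are free. Recent work on stochastic stationarity \cite{ADS} seeks one point with a small subgradient, whereas a sound analyst may combine gradients from many points. Closest in spirit is the equivalence between private and online learning \cite{ALMM,BLM}, where a constraint on an i.i.d.\ learner also leads to online learnability. In our setting the rates match as well. Further ideas that we borrow are credited where they are used.

\section{Background}
\subsection{Stochastic Convex Optimization}
A \emph{geometry} is a pair $\G=(W,G)$ of compact, convex, origin-symmetric subsets of a finite-dimensional inner product space $E$, with $\ip gw\le1$ for all $g\in G$ and $w\in W$. It is \emph{normalized} if equality is attained. Here $W$ is the domain and $G$ is the set of allowed gradients. We write $|\cdot|$ for the Euclidean norm, and we measure gradients by
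\[\|g\|=\max_{w\in W}\ip gw .\]
In the \emph{Euclidean} geometry both sets are the unit ball.

An \emph{instance} consists of a distribution $D$ on a finite set $\X$, a loss $f:W\times\X\to\mathbb R$, and a choice of subgradients $\nabla f(w,x)\in G$, so that
\[f(u,x)\ge f(w,x)+\ip{\nabla f(w,x)}{u-w}\qquad\text{for all }u,w\in W.\]
The size of $\X$ is unrestricted. Let $F(w)=\E_{x\sim D}f(w,x)$ and $\nabla F(w)=\E_{x\sim D}\nabla f(w,x)$. The \emph{tangent} of $F$ at $w$ is the function $u\mapsto F(w)+\ip{\nabla F(w)}{u-w}$. A point $w$ is an \emph{$\epsilon$-minimizer} if $F(w)\le\min_WF+\epsilon$.

A dimension-free bound is one that holds uniformly over a family $\Fam$ of geometries. For any quantity defined on geometries, its value on $\Fam$ is the supremum over the members. We consider families in which copies of a problem can be placed side by side.

\begin{definition}
Equip $E^k$ with the inner product $\frac1k\sum_i\ip{g_i}{w_i}$, and let $\|\cdot\|_W$ be the gauge of $W$. A \emph{$k$-fold product} of $(W,G)$ is any geometry $(W',G')$ in $E^k$ with
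\[G^k\subseteq G',\qquad W^k\subseteq W'\subseteq\Big\{w:\ \tfrac1k\textstyle\sum_i\|w_i\|_W^2\le1\Big\}.\]
A family is \emph{closed under products} if, for each member and each $k$, it contains some $k$-fold product of that member.
\end{definition}
Two examples of products are the \emph{direct power} $(W^k,G^k)$ and the $\ell_2$-sum. The latter shows that the Euclidean family is closed under products.

\subsection{Statistical and Online Complexity}
For uniform $\sigma\in\{\pm1\}^n$, define
\[
\Rad_n(\G)=\max_{g_t\in G}\ \E\Big\|\frac1n\sum_{t=1}^n\sigma_tg_t\Big\|,
\qquad
\Seq_n(\G)=\max_{g_t:\{\pm1\}^{t-1}\to G}\ \E\Big\|\frac1n\sum_{t=1}^n\sigma_tg_t(\sigma_{<t})\Big\|.
\]
Then $\Rad_n\le\Seq_n\le1$, and $n\,\Seq_n$ is nondecreasing in $n$. Direct powers change neither quantity. In the Euclidean geometry $\Seq_n\le1/\sqrt n$.

By symmetrization, $n$ samples estimate the gradient at any fixed point with expected error at most $2\Rad_n$. The sequential quantity governs online linear optimization. In that game a learner picks $w_t\in W$ and then sees $g_t\in G$. Its \emph{average regret} is
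\begin{equation}\label{eq:regret}
\max_{u\in W}\ \frac1n\sum_{t=1}^n\ip{g_t}{w_t-u}.
\end{equation}

\begin{theorem}[\cite{RST,SST}]\label{thm:online}
The infimum, over deterministic learners, of the worst-case average regret lies between $\Seq_n(\G)$ and $2\Seq_n(\G)$.
\end{theorem}
Accordingly, $\Fam$ is \emph{online learnable} if $\Seq_n(\Fam)\to0$.

We also need a benchmark for learners that are under no accuracy requirement. It is used only for comparison, and Appendix~\ref{app:bag} contains the short proof.
\begin{proposition}\label{prop:bag}
In every geometry there is a learner that, given $m$ samples, outputs $\bar w\in W$ with $\E F(\bar w)\le\min_WF+2\Rad_{m+1}(\G)$.
\end{proposition}

\section{Problem setup}
We use the interaction of \cite{Liv}. An \emph{oracle} receives $f$, its subgradients, and $m$ i.i.d.\ samples from $D$. An \emph{analyst} knows the geometry. In round $t$ the analyst picks $w_t\in W$ and the oracle answers with a vector $\hat g_t$. After finitely many rounds the analyst outputs $\hat w\in W$. Both parties may use private randomness and unlimited computation. An answer is \emph{$\alpha$-accurate} if
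\[\|\hat g_t-\nabla F(w_t)\|\le\alpha .\]

\begin{definition}
An oracle is \emph{$\alpha$-accurate against} an analyst if, on every instance, with probability at least $1/2$ all of its answers are $\alpha$-accurate.
\end{definition}

\begin{definition}
An analyst is \emph{$(\epsilon,\alpha)$-sound} if, for every instance and every strategy for answering its queries, the probability that all answers are $\alpha$-accurate and $\hat w$ is not an $\epsilon$-minimizer is at most $1/10$.
\end{definition}

For a deterministic analyst, soundness says that every accurate transcript ends in an $\epsilon$-minimizer. For example, GD with step size $\Theta(\epsilon)$ and $\Theta(1/\epsilon^2)$ steps is $(O(\epsilon),\epsilon)$-sound in the Euclidean geometry \cite{Liv}.

\begin{definition}
$\Err_m(\G)$ is the infimum of $\epsilon+\alpha$ over all pairs of an $(\epsilon,\alpha)$-sound analyst and an oracle with $m$ samples that is $\alpha$-accurate against it. $\Err^{\det}_m(\G)$ is the same infimum restricted to deterministic analysts.
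\end{definition}

Charging for $\alpha$ costs at most a factor of two. Indeed, in a normalized geometry, soundness with $\epsilon<1$ forces $\alpha\le\epsilon$: the answer $0$ is accurate for both linear functions $\pm\ip g\cdot$ when $\|g\|=\min\{\alpha,1\}$.

\section{Main Results}
Our main result is a lower bound for every analyst and every oracle. It is proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
For every geometry $\G$ and every $m\ge1$ there is $k$ such that every $k$-fold product $\G'$ of $\G$ satisfies
\[\Err_m(\G')\ge\tfrac1{40}\,\Seq_{m+1}(\G).\]
\end{theorem}

The proof is unchanged if the oracle also reports estimates of $F(w_t)$, whose accuracy is then required as well. The oracle may even send arbitrary further messages, including its entire sample, provided that soundness does not depend on their being truthful.

The matching upper bound is proved in Section~\ref{sec:upper}.

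\begin{theorem}\label{thm:upper}
Fix a geometry, $\delta\in(0,1)$, and $r,n,n'$ such that
\[2\Seq_n+\sqrt{2\ln(2/\delta)/n}\le r,\qquad 2\Rad_{n'}+\sqrt{2\ln(2n/\delta)/n'}\le r .\]
There is a deterministic $(13r,2r)$-sound analyst that makes at most $3n$ queries. There is also an oracle with $n+n'$ samples whose answers to this analyst are all $2r$-accurate with probability at least $1-\delta$.
\end{theorem}

The logarithm comes from a union bound over the queries. Section~\ref{sec:log} shows that deterministic analysts cannot avoid it.

\begin{theorem}\label{thm:log}
There is a universal constant $c>0$ such that, for every $m\ge2$, there is $k$ for which every $k$-fold product $\G'$ of a normalized geometry satisfies $\Err_m^{\det}(\G')\ge c\sqrt{\ln m/m}$.
\end{theorem}

Take $n=n'=\lfloor m/2\rfloor$ and $\delta=1/2$ in Theorem~\ref{thm:upper}. Since $\Seq_n\le3\Seq_m$ and $\Seq_{m+1}\ge\Seq_m/2$, the three theorems give the following.

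\begin{corollary}\label{cor:char}
Let $\Fam$ be closed under products and contain a normalized geometry. Then, for $m\ge2$ and with universal constants,
\[\Omega\big(\Seq_m(\Fam)\big)\ \le\ \Err_m(\Fam)\ \le\ \Err^{\det}_m(\Fam)=\Theta\Big(\Seq_m(\Fam)+\sqrt{\tfrac{\ln m}{m}}\Big).\]
In particular, $\Err_m(\Fam)\to0$ if and only if $\Fam$ is online learnable.
\end{corollary}

For the Euclidean family, the sample complexity of the best deterministic sound analyst is therefore $\Theta(\log(1/\epsilon)/\epsilon^2)$. By Theorem~\ref{thm:upper} it is attained with $O(1/\epsilon^2)$ queries. So no polynomial lower bound beyond $1/\epsilon^2$ can extend from GD to all Euclidean optimizers. In other geometries false discoveries are necessary in a much stronger sense.

\begin{corollary}\label{cor:sep}
For each of the following statements there is a family that satisfies it and has $\Rad_n=O(1/\sqrt n)$. In each of these families, $O(1/\epsilon^2)$ samples suffice for expected excess risk $\epsilon$.
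\begin{enumerate}
\item $\Err_m\ge1/80$ for every $m$. This can be arranged with $1$-Lipschitz losses on unit balls of normed spaces.
\item $\Err_m=\Theta(m^{-1/q})$, for any prescribed $q>2$. That is, optimizing with accurate gradients takes $\Theta(1/\epsilon^q)$ samples.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\mathcal K_d$ have as $W$ the $\ell_1$ ball of $\mathbb R^d$, and as $G$ the convex hull of the vectors $\pm\mathbf 1_{\{1,\dots,j\}}$. Its losses are Lipschitz in the Kolmogorov distance $\max_j|\sum_{i\le j}(w_i-w_i')|$.

By convexity, $\Rad_n$ is attained at threshold vectors. After sorting them, the coordinates of $\sum_t\sigma_tg_t$ are partial sums of a simple random walk. Doob's inequality gives $\Rad_n(\mathcal K_d)\le2/\sqrt n$.

For $d=2^n$, run a binary search on $[d]$. Let $g_t$ be the threshold that halves the current interval, and move to the left half if and only if $\sigma_t=1$. At the final coordinate, $\sum_t\sigma_tg_t$ equals the number of $t$ with $\sigma_t=1$. Hence $\Seq_n(\mathcal K_{2^n})\ge1/2$. By Theorem~\ref{thm:lower}, the direct powers of the $\mathcal K_d$ satisfy $\Err_m\ge1/80$.

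For an example with norms, let $J$ be a nonreflexive Banach space of type $2$ \cite{Jam78}. Let $G$ range over the unit balls of finite-dimensional subspaces of $\ell_2(J)$, and let $W$ be the dual ball. This family is closed under products, and type $2$ gives $\Rad_n=O(1/\sqrt n)$. By James's criterion \cite{Jam64}, for each $0<\vartheta<1$ there are vectors $y_j$ and functionals $w_i$ of norm at most $1$ with $w_i(y_j)=\vartheta\,\mathbf 1[i\le j]$. The same binary search gives $\Seq_n\ge1/2$ for the family.

For the second statement, multiply the gradient set of $\mathcal K_{2^n}$ by $n^{-1/q}$, and take all $n\ge1$ and all direct powers. The finite class bound of \cite{RST} gives $\Seq_m(\mathcal K_{d})\le\sqrt{2\ln(2d)/m}$. Hence the family satisfies
\[\tfrac12m^{-1/q}\le\Seq_m\le\sup_n\ n^{-1/q}\min\{1,2\sqrt{n/m}\}\le2m^{-1/q},\]
and Corollary~\ref{cor:char} applies. The claim about excess risk is Proposition~\ref{prop:bag}.
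\end{proof}

These results concern the best analyst, so they do not improve the Euclidean bounds of \cite{Liv} for GD itself. They cover gradient and value queries, rather than arbitrary statistical queries. The dimension in Theorem~\ref{thm:lower} is very large, and we have not tried to reduce it. We do not know whether randomized analysts can avoid the logarithmic term.

\section{Lower bounds against all sound analysts}\label{sec:lower}
In this section we prove Theorem~\ref{thm:lower}. After an overview we state two lemmas and deduce the theorem from them. We then prove the lemmas.

\subsection{Brief overview}
Suppose that every gradient the analyst has seen has inner product at most $-\kappa$ with one point $u\in W$. Then the function may still drop by about $\kappa$ in the direction of $u$, and a sound analyst with $\epsilon\ll\kappa$ cannot stop. We build a distribution on which this holds for all the gradients that an oracle manages to report accurately.

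\paragraph{A secret path.} From a martingale that attains $\Seq_{m+1}$ we obtain a very wide tree of orthogonal gradients, of depth $m+1$. All gradients on a root-to-leaf path have the same inner product $\theta\ge\Seq_{m+1}/2$ with a point attached to the leaf. We place a copy of this tree, with a secret path, at each vertex of a hypercube.

\paragraph{One level per example.} An example picks a coordinate of the cube and orients all the edges along it. For each such edge $a\to a'$ it carries rules that lead from the $j$th secret node at $a$ to the $(j+1)$st secret node at $a'$. A fresh example orients an edge either way with equal probability. So, whatever progress a query has made, about half the time the head is no further along than the tail. Some rule is then active and contributes a gradient on a secret path. This stops only when paths are completed. However, $m$ examples with distinct coordinates orient the cube so that no directed walk is longer than $m$. Their rules never reach a leaf.

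\paragraph{Decoys.} An oracle could read the leaves directly off the rules, so we mix in decoy rules. Any given decoy is rare, and thus the decoys barely affect the population gradient. They are numerous enough, though, that many choices of secret paths generate exactly the same sample. An oracle that is often accurate must be accurate for many of these choices at once. We show that this keeps the reported gradients correlated with the secret leaves.

\subsection{Two lemmas}
Call a population risk $F$ \emph{$c$-conic} if $F\ge0$ on $W$, it has finitely many distinct tangents, and every tangent takes a value in $[0,c]$ at the origin. For nonempty $Z\subseteq W$ put
\[\kappa(Z)=\min\big\{\|g\|:\ g\in\conv\{\nabla F(w):w\in Z\}\big\}.\]
The first lemma is a form of the resisting oracle argument \cite{NY}, and is closely related to accuracy certificates \cite{NOR}.

\begin{lemma}\label{lem:two}
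If $F$ is $c$-conic and $\kappa(Z)>4\epsilon+4c$, then there are two instances that agree with $F$ in value and gradient on $Z$ and have no common $\epsilon$-minimizer.
\end{lemma}

The second lemma is the main construction.

\begin{lemma}\label{lem:main}
Let $m\ge1$, and suppose that $\theta:=\frac{m+1}{2m+1}\Seq_{m+1}(\G)>0$. Put $\zeta=\theta/140$. There is $k$ such that every $k$-fold product $(W',G')$ of $\G$ admits a loss $f$, finitely many distributions $D_\pi$ with $\zeta$-conic risks $F_\pi$, and points $u_\pi\in W'$, with the following property.

Suppose an oracle with $m$ samples is $\alpha$-accurate against an analyst. Then for some $\pi$, with probability at least $3/10$ under $D_\pi$, all answers are $\alpha$-accurate and all queries lie in the nonempty set
\[Z_\pi=\{w\in W':\ \ip{\nabla F_\pi(w)}{u_\pi}\le-\theta/4+4\alpha+3\zeta\}.\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
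We may assume $\Seq_{m+1}(\G)>0$. Take $k$ from Lemma~\ref{lem:main}. Suppose an $(\epsilon,\alpha)$-sound analyst has an $\alpha$-accurate oracle with $m$ samples, and that $\epsilon+\alpha<\theta/20$. Let $\pi$ be as in the lemma. Since $\|g\|\ge-\ip g{u_\pi}$ for every $g$,
\[\kappa(Z_\pi)\ge\theta/4-4\alpha-3\zeta>4\epsilon+\theta/20-3\zeta=4\epsilon+4\zeta .\]
Lemma~\ref{lem:two} gives two instances that agree with $F_\pi$ on $Z_\pi$. They do not depend on the analyst's random bits.

Consider the answering strategy that draws a sample from $D_\pi$ and runs the oracle. With probability at least $3/10$, its answers are accurate for both instances. By soundness, with probability at least $3/10-2/10>0$ the output is an $\epsilon$-minimizer of both. This is a contradiction. Hence $\epsilon+\alpha\ge\theta/20\ge\Seq_{m+1}(\G)/40$.\qed

\subsection{Proof of Lemma~\ref{lem:main}}
\subsubsection{The Construction}
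Let $r_W=\max_{w\in W}|w|$ and $r_G=\max_{g\in G}|g|$. We set, in this order,
\begin{gather*}
L=m+1,\qquad N=10m^2,\qquad \tau_j=(\zeta/2)^j\quad(0\le j\le L),\qquad\gamma=\tau_L/3,\\
K=2^N(r_Wr_G/\gamma)^2,\qquad\rho=\zeta/(4K),\qquad M=K/\zeta+2,\qquad b=\lceil10M/\rho^m\rceil .
\end{gather*}
Note that $\theta\le1$. Also $r_Wr_G\ge\theta\ge\gamma$, so $K\ge1$ and $\rho<1$.

Let $\Sigma=\{0,\dots,b-1\}$. A \emph{node} is a nonempty string over $\Sigma$ of length at most $L$, and a \emph{leaf} is a node of length $L$. We write $y\preceq z$ if $y$ is a prefix of $z$.

\paragraph{Defining the tree:}
The next claim turns a martingale into a wide tree of functions. The idea goes back to Lancien's comparison of dentability in a space $X$ with the Szlenk index of $L_2(X)$; see \cite{Lan}. We add a random shift, which makes the inner product the same at every depth.

\begin{claim}\label{cl:tree}
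There are a finite set $\Omega$, functions $h_y:\Omega\to G$ for the nodes $y$, and functions $v_z:\Omega\to W$ for the leaves $z$, with the following properties. Under the inner product averaged over $\Omega$, the $h_y$ are pairwise orthogonal, and
\begin{equation}\label{eq:tree}
\ip{h_y}{v_z}=\theta\cdot\mathbf 1[y\preceq z].
\end{equation}
\end{claim}
\begin{proof}
Let $g_1,\dots,g_L$ attain $\Seq_L(\G)$. Put $d_t(\sigma)=\sigma_tg_t(\sigma_{<t})$ for $t\in[L]$, and $d_t=0$ for all other integers $t$. Choose $v(\sigma)\in W$ with $\ip{\sum_td_t(\sigma)}{v(\sigma)}=\|\sum_td_t(\sigma)\|$.

A point of $\Omega$ consists of a shift $\Delta\in\{1-L,\dots,L-1\}$, a sign $\omega_y$ for every node $y$, and spare signs $\omega'_1,\dots,\omega'_L$. For a leaf $z$, define $\sigma^z\in\{\pm1\}^L$ by
\[\sigma^z_t=\begin{cases}\omega_{z_1\cdots z_{t-\Delta}}&\text{if }t-\Delta\in[L],\\ \omega'_t&\text{otherwise.}\end{cases}\]
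Set $v_z=v(\sigma^z)$. For $y\preceq z$ of length $j$, set $h_y=d_{j+\Delta}(\sigma^z)$. This involves only the spare signs and the signs of prefixes of $y$, so it does not depend on the choice of $z$.

Given $\Delta$, the vector $\sigma^z$ is uniform. As $\Delta$ varies, $j+\Delta$ takes each value in $[L]$ exactly once. Thus, for $y\preceq z$,
\[\ip{h_y}{v_z}=\frac1{2L-1}\sum_{t=1}^L\E\ip{d_t(\sigma)}{v(\sigma)}=\frac{L\,\Seq_L(\G)}{2L-1}=\theta .\]
Flipping $\omega_y$ negates $h_y$. It leaves $v_z$ unchanged if $y\not\preceq z$, and it leaves $h_{y'}$ unchanged if $y'\ne y$ is no longer than $y$. So all the remaining inner products vanish.
\end{proof}

Let $k=2^N|\Omega|$, and fix a $k$-fold product $(W',G')$. We write $w\in W'$ as $(w_a)_{a\in\{0,1\}^N}$, where each \emph{block} $w_a$ is a function on $\Omega$. Then $\ip gw=2^{-N}\sum_a\ip{g_a}{w_a}$ and $|w_a|^2\le2^Nr_W^2$.

A node $y$ is \emph{heavy} for $w_a$ if $|\ip{h_y}{w_a}|>\gamma$. Bessel's inequality gives $\sum_y\ip{h_y}{w_a}^2\le r_G^2|w_a|^2$. Hence
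\begin{equation}\label{eq:heavy}
\text{at most $K$ nodes are heavy for any block of any $w\in W'$.}
\end{equation}

\paragraph{Defining $f$:}
A \emph{rule} is a pair $(y,y')$, where $y'$ is a node and $y$ is a node or the empty string. For a set $R$ of rules and two blocks $w_a,w_{a'}$, let
\[\psi_R(w_a,w_{a'})=\max\Big\{\tau_L,\ \max_{(y,y')\in R}\big(\zeta\ip{h_y}{w_a}-\ip{h_{y'}}{w_{a'}}\big)\Big\}.\]
When $y$ is empty, $\ip{h_y}{w_a}$ stands for the constant $1$. The \emph{active} piece is the first maximizer in a fixed ordering of all possible pieces.

An example is a tuple $x=(i,s,(R_a)_{a:a_i=s})$, where $i\in[N]$, $s\in\{0,1\}$, and the $R_a$ are arbitrary sets of rules. Write $a^i$ for $a$ with its $i$th bit flipped, and define
\[f(w,x)=2^{-N}\sum_{a:\,a_i=s}\psi_{R_a}(w_a,w_{a^i}).\]
This function is convex in $w$, and we take $\nabla f$ from the active pieces. Each block occurs in exactly one term. So each block of $\nabla f$ is $0$, $\zeta h_y$ or $-h_{y'}$, and $\nabla f\in G^k\subseteq G'$. Moreover $f\ge0$, and every piece takes a value in $[0,\zeta]$ at the origin. Hence the risk of every distribution is $\zeta$-conic.

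\paragraph{Defining $D_\pi$:}
A \emph{labeling} $\pi$ assigns a permutation $\pi_{a,j}$ of $\Sigma$ to each block $a$ and each position $j\in[L]$. For a string $z$, put $\pi_a(z)=\pi_{a,1}(z_1)\pi_{a,2}(z_2)\cdots$. The \emph{true nodes} of block $a$ are $\pi_a(0^j)$ for $j\in[L]$, and its \emph{true leaf} is $\pi_a(0^L)$. Let
\[u_\pi=\big(v_{\pi_a(0^L)}\big)_a\in W^k\subseteq W'.\]

To draw an example from $D_\pi$, first draw a \emph{seed} $(i,s,C)$ with independent components. The index $i$ and the bit $s$ are uniform. The set $C\subseteq\Sigma$ contains $0$, and it contains each other letter independently with probability $\rho$. The example is $(i,s,(R_a)_{a:a_i=s})$, where
\begin{equation}\label{eq:rules}
R_a=\big\{\big(\pi_a(z),\ \pi_{a^i}(0z)\big):\ z\in C^j,\ 0\le j<L\big\}.
\end{equation}
The rules with $z=0^j$ are \emph{true}, and the others are \emph{decoys}. Each $R_a$ is an unordered set, so the example does not record which rules are true. The loss $f$ does not depend on $\pi$.

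\subsubsection{Continuing with the proof}
Fix $\pi$ and $w\in W'$. Let $(a,a')$ be a uniformly random directed edge of the cube, and draw $C$ independently. Let $(g,g')$ be the slope of the active piece of $\psi_{R_a}(w_a,w_{a'})$, with $R_a$ as in \eqref{eq:rules} for $a^i=a'$. For every $u$,
\begin{equation}\label{eq:grad}
\ip{\nabla F_\pi(w)}u=\tfrac12\,\E\big[\ip g{u_a}+\ip{g'}{u_{a'}}\big].
\end{equation}

\begin{claim}\label{cl:decoy}
For every directed edge, the active piece is a decoy with probability at most $\zeta/2$ over $C$.
\end{claim}
\begin{proof}
Suppose $y$ is not heavy for $w_a$ and $y'$ is not heavy for $w_{a'}$. Then a decoy $(y,y')$ has value at most $2\gamma<\tau_L$, so it is not active. By \eqref{eq:heavy}, the two blocks have at most $2K$ heavy nodes in total. A given node of a block occurs in a decoy only if its preimage under the labeling has a nonzero letter and all of its letters lie in $C$. This has probability at most $\rho$. Finally, $2K\rho=\zeta/2$.
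\end{proof}

Let $\phi_\pi(w)$ be the fraction of blocks $a$ whose true leaf is heavy for $w_a$.

\begin{claim}\label{cl:progress}
For all $\pi$ and all $w\in W'$, we have $\ip{\nabla F_\pi(w)}{u_\pi}\le-\theta/4+\phi_\pi(w)+\zeta$.
\end{claim}
\begin{proof}
Let $\lev(a)$ be the largest $j\in\{0,\dots,L\}$ with $\ip{h_{\pi_a(0^j)}}{w_a}\ge\tau_j$. The value $j=0$ always qualifies. Call the edge $(a,a')$ \emph{good} if $\lev(a')\le\lev(a)<L$. The pairs $(a,a')$ and $(a',a)$ have the same distribution, and $\lev(a)=L$ makes the true leaf heavy. So the edge is good with probability at least $\frac12-\phi_\pi(w)$.

On a good edge with $\lev(a)=j$, the true rule with $z=0^j$ has value greater than
\[\zeta\tau_j-\tau_{j+1}=\tau_{j+1}\ge\tau_L .\]
So the constant piece is not active there.

Now put $u=u_\pi$ in \eqref{eq:grad}. By \eqref{eq:tree}, the bracket equals $0$ for the constant piece, is at most $-(1-\zeta)\theta$ for a true rule, and is at most $1$ for a decoy. It is therefore always at most
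\[-(1-\zeta)\theta\cdot\mathbf 1[\text{the edge is good}]+2\cdot\mathbf 1[\text{a decoy is active}].\]
With Claim~\ref{cl:decoy} this gives
\[\ip{\nabla F_\pi(w)}{u_\pi}\le-\tfrac12(1-\zeta)\theta\big(\tfrac12-\phi_\pi(w)\big)+\tfrac\zeta2\le-\tfrac\theta4+\phi_\pi(w)+\zeta .\qedhere\]
\end{proof}

In particular $0\in Z_\pi$, because $\phi_\pi(0)=0$. We now come to the symmetry of the sample.

\begin{claim}\label{cl:twins}
Fix seeds $(i_r,s_r,C_r)_{r\in[m]}$ with $i_1,\dots,i_m$ distinct, and let $C^\star=\bigcap_rC_r$. The labelings can be partitioned into classes of size $|C^\star|$ so that, within each class:
\begin{enumerate}
\item all members generate the same sample from these seeds;
\item $\sum_\pi\phi_\pi(w)\le K$ for every $w\in W'$, where the sum is over the class;
\item $|\ip{\nabla F_{\pi''}(w)}{u_\pi-u_{\pi'}}|\le\zeta$ for every $w\in W'$ and any three distinct members $\pi,\pi',\pi''$.
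\end{enumerate}
\end{claim}
\begin{proof}
Assign to block $a$ the position
\[p_a=1+|\{r:\ a_{i_r}\ne s_r\}|\in[L].\]
Let $\chi$ be a permutation of $\Sigma$ that is a single cycle on $C^\star$ and fixes all other letters. Let $\chi_p$ act on a string by applying $\chi$ to its $p$th letter, if it has one. The map $(\pi_a)_a\mapsto(\pi_a\circ\chi_{p_a})_a$ permutes the labelings, and all its orbits have size $|C^\star|$. These orbits are the classes.

For the first item, consider example $r$, a block $a$ with $a_{i_r}=s_r$, and $a'=a^{i_r}$. The indices are distinct, so $p_{a'}=p_a+1$. Hence $\chi_{p_{a'}}(0z)=0\chi_{p_a}(z)$ for every string $z$. Under the new labeling, the rule indexed by $z$ in \eqref{eq:rules} is thus the old rule indexed by $\chi_{p_a}(z)$. Since $C^\star\subseteq C_r$, the map $\chi_{p_a}$ permutes $C_r^j$. So $R_a$ is unchanged.

Next, recall that $0\in C^\star$. In block $a$, the true leaves of the members of a class therefore agree before position $p_a$ and are pairwise different at position $p_a$. In particular they are distinct, and the second item follows from \eqref{eq:heavy}.

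For the same reason, a true node of $\pi''$ is a prefix of the true leaves of both $\pi$ and $\pi'$, or of neither. Apply \eqref{eq:grad} to $F_{\pi''}$ with $u=u_\pi-u_{\pi'}$. By \eqref{eq:tree}, the bracket vanishes unless a decoy is active, and its absolute value is never more than $2$. Claim~\ref{cl:decoy} gives the third item.
\end{proof}

We can now finish the proof. Draw $\pi$ uniformly. Independently, draw the $m$ seeds and the random bits of the analyst and the oracle. Once the seeds and the bits are fixed, each labeling determines a sample, and the sample determines the transcript. Call a labeling \emph{accurate} if all answers in its transcript are $\alpha$-accurate for its own risk. By assumption, $\pi$ is accurate with probability at least $1/2$.

The indices $i_r$ fail to be distinct with probability at most $m^2/N=1/10$. Suppose they are distinct, and condition on the seeds and the bits. Then $\pi$ is uniform within its class. So the probability that $\pi$ is accurate while its class has at most $M$ accurate members is at most $M/|C^\star|$. Since $|C^\star|-1$ is binomial with parameters $b-1$ and $\rho^m$,
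\[\E\frac M{|C^\star|}\le\frac M{b\rho^m}\le\frac1{10}.\]
Thus, with probability at least $3/10$, the indices are distinct, $\pi$ is accurate, and its class has more than $M=K/\zeta+2$ accurate members. Assume this event.

All members of the class share one transcript. Let $w$ be any query in it. By the second item of Claim~\ref{cl:twins}, at most $K/\zeta$ members have $\phi(w)>\zeta$. So there is an accurate member $\pi'\ne\pi$ with $\phi_{\pi'}(w)\le\zeta$, and there is a third accurate member $\pi''$. The three gradients at $w$ are all within $\alpha$ of the same answer. Therefore
\begin{align*}
\ip{\nabla F_\pi(w)}{u_\pi}
&\le\ip{\nabla F_{\pi''}(w)}{u_\pi}+2\alpha\\
&\le\ip{\nabla F_{\pi''}(w)}{u_{\pi'}}+2\alpha+\zeta&&\text{(Claim~\ref{cl:twins})}\\
&\le\ip{\nabla F_{\pi'}(w)}{u_{\pi'}}+4\alpha+\zeta\\
&\le-\theta/4+4\alpha+3\zeta&&\text{(Claim~\ref{cl:progress}).}
\end{align*}
So every query lies in $Z_\pi$. The event has probability at least $3/10$ on average over $\pi$, and hence for some fixed $\pi$.\qed

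\subsection{Proof of Lemma~\ref{lem:two}}
Let $\kappa=\kappa(Z)$, and let $g^\star$ attain it. By the minimax theorem and the symmetry of $W$, there is $u_0\in W$ with $\ip{\nabla F(w)}{u_0}\le-\kappa$ for all $w\in Z$.

Let $F_1$ be the maximum of the tangents of $F$ at the points of $Z$, and let
\[F_2(u)=\max\{F_1(u),\ -\ip{g^\star}u-\kappa\}.\]
Both are maxima of finitely many affine functions with slopes in $G$. The new piece of $F_2$ is nonpositive on $W$, while $F_1=F\ge0$ on $Z$. So at every $w\in Z$ both functions equal $F(w)$, and we may choose $\nabla F(w)$ as their subgradient. We view them as instances with a single example.

Every tangent is nonnegative at the origin, so $F_1(u)\ge\ip{g^\star}u$. Hence $F_1+F_2\ge-\kappa$ on $W$. On the other hand,
\[F_1(u_0)\le-\kappa+c,\qquad F_2(u_0/2)\le-\kappa/2+c .\]
At every point, the two excess risks therefore sum to at least $\kappa/2-2c>2\epsilon$.\qed

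\section{A sound analyst at the online rate}\label{sec:upper}
In this section we prove Theorem~\ref{thm:upper}. The analyst follows hints that the oracle passes within the tolerance of its answers. It does not trust the hints, and it checks the result against the accurate gradients. Validating a stochastic run by a linear lower bound follows \cite{LNS}. The split between an untrusted helper and a verifier is in the spirit of \cite{GRSY}.

By Theorem~\ref{thm:online}, there is a deterministic online learner $\mathcal L$ with average regret at most $r$ over $n$ rounds. We use two facts about the expression \eqref{eq:regret}. First, moving each $g_t$ by at most $\beta$ in $\|\cdot\|$ changes it by at most $2\beta$. Second, when $g_t=\nabla F(w_t)$ it bounds the excess risk of $\frac1n\sum_tw_t$, by convexity.

\paragraph{The analyst:}
The analyst runs $\mathcal L$ for $n$ rounds. It queries each point $w_t$ twice and receives $\hat g_t$ and $\hat g'_t$. It feeds $(\hat g'_t-\hat g_t)/r$ to $\mathcal L$, or $0$ if this vector is not in $G$. If \eqref{eq:regret}, evaluated with the $\hat g_t$, is at most $9r$, it outputs the average of the $w_t$.

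Otherwise it restarts $\mathcal L$ for $n$ more rounds. It now queries each point once, and feeds $\mathcal L$ a point of $G$ nearest to the answer in $\|\cdot\|$. It outputs the average of the new points.

Suppose all answers are $2r$-accurate. In the first case the excess risk is at most $9r+4r=13r$. In the second case the vectors fed to $\mathcal L$ are within $4r$ of the true gradients, so the excess risk is at most $r+8r$. Thus the analyst is $(13r,2r)$-sound.

\paragraph{The oracle:}
The oracle splits its sample into $x_1,\dots,x_n$ and a holdout set of size $n'$. It lets $\hat g_t$ be the mean gradient at $w_t$ over the holdout set, and it sets
\[\hat g'_t=\hat g_t+r\nabla f(w_t,x_t).\]
Its answers after a restart are arbitrary.

The learner is fed $\nabla f(w_t,x_t)$, so $w_t$ depends only on $x_1,\dots,x_{t-1}$. In particular it is independent of the holdout set. By symmetrization, McDiarmid's inequality and a union bound, with probability at least $1-\delta/2$ we have
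\[\|\hat g_t-\nabla F(w_t)\|\le2\Rad_{n'}+\sqrt{2\ln(2n/\delta)/n'}\le r\qquad\text{for all }t\in[n].\]
On this event the first $2n$ answers are $2r$-accurate.

It remains to show that a restart is unlikely. We use the auxiliary sequence of \cite{NJLS}. Let $\xi_t=\frac12(\nabla F(w_t)-\nabla f(w_t,x_t))\in G$, and let $w'_t$ be the points that $\mathcal L$ plays when it is fed the $\xi_t$. Applying the regret bound to both runs gives, for every $u\in W$,
\[\frac1n\sum_t\ip{\nabla F(w_t)}{w_t-u}\le r+2r+\frac2n\sum_t\ip{\xi_t}{w_t-w'_t}.\]
The terms of the last sum are martingale differences in $[-2,2]$. By Azuma's inequality, with probability at least $1-\delta/2$ the right-hand side is at most $3r+4\sqrt{2\ln(2/\delta)/n}\le7r$. On both events, the quantity tested by the analyst is at most $7r+2r$, and there is no restart.\qed

\section{The logarithmic term}\label{sec:log}
In this section we prove Theorem~\ref{thm:log}. We use a noisy version of the maximum of coordinates \cite{NY}. A deterministic sound analyst must visit a constant fraction of its pieces, and each visit requires the oracle to identify the bias of a different coin.

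Let $\eta=c\sqrt{\ln m/m}$, $n=\lceil\eta^{-2}\rceil$, $\nu=3\eta$ and $k=2^{2n}$. The constant $c$ will be small, and in particular $\nu\le1/4$. Choose $g_0\in G$ with $\|g_0\|=1$. Index the $k$ factors by sign vectors $(\omega_{i,s})_{i\in[n],\,s\in\{\pm1\}}$, and put $e_{i,s}(\omega)=\omega_{i,s}g_0$. In any $k$-fold product, the Khintchine and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:khin}
\tfrac12|\lambda|\le\Big\|\sum_{i,s}\lambda_{i,s}e_{i,s}\Big\|\le|\lambda|\qquad\text{for all }\lambda\in\mathbb R^{2n}.
\end{equation}

Draw $\sigma\in\{\pm1\}^n$ uniformly. Under $D_\sigma$, an example $x\in\{\pm1\}^n$ has independent coordinates with $\Pr[x_i=\sigma_i]=\frac12+\nu$. Let
\[f(w,x)=\eta+\max_i\ \ip{e_{i,x_i}}w,\]
with ties broken by a fixed ordering of the pairs $(i,s)$. The maximum is at least the average, which is at least $-1/\sqrt n\ge-\eta$ by \eqref{eq:khin}. So the risk is $\eta$-conic.

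The \emph{top pair} of $w$ is the first maximizer $(i,s)$ of $\ip{e_{i,s}}w$ among all $2n$ pairs. It is active exactly when $x_i=s$. Hence $\nabla F(w)$ is a convex combination of the vectors $e_{i',s'}$ in which the top pair has weight $\frac12+\nu s\sigma_i\ge\frac14$.

Suppose a deterministic $(\epsilon,\alpha)$-sound analyst has an $\alpha$-accurate oracle with $m$ samples, and that $\epsilon+\alpha\le\eta$. Consider an accurate transcript. Its set $Z$ of queries is nonempty, by soundness. Let $I$ be the set of indices $i$ that occur in the top pairs of the queries. Lemma~\ref{lem:two} and soundness give $\kappa(Z)\le8\eta$. Every convex combination of the gradients on $Z$ puts weight at least $1/4$ on the $2|I|$ pairs with index in $I$. So \eqref{eq:khin} gives $\kappa(Z)\ge1/(8\sqrt{2|I|})$. Since $n\le2\eta^{-2}$, we obtain
\[|I|\ge\beta n,\qquad\text{where }\beta=2^{-14}.\]

By \eqref{eq:khin} again, two sign vectors that differ at the top index of $w$ have gradients at $w$ that are at least $\nu>2\alpha$ apart. So an accurate transcript determines $\sigma_i$ for all $i\in I$. Running the interaction is thus a procedure that, given $m$ samples, guesses at least $\beta n$ coordinates of $\sigma$ with no mistake, with probability at least $1/2$. We show that no such procedure exists.

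Let $S_i$ be the sum of the $i$th coordinates of the $m$ samples. Given the sample, the $\sigma_i$ are independent. Since $\frac{1+2\nu}{1-2\nu}\le e^{8\nu}$, each value of $\sigma_i$ has conditional probability at least $\frac12e^{-8\nu|S_i|}$. Also $\E|S_i|\le2\nu m+\sqrt m$. By Markov's inequality, with probability at least $3/4$ all but $\beta n/2$ of the indices satisfy $|S_i|\le\frac8\beta(2\nu m+\sqrt m)$. For these indices, if $c$ is small enough,
\[8\nu|S_i|\le\tfrac{64}\beta\big(18c^2\ln m+3c\sqrt{\ln m}\big)\le\tfrac12\ln m .\]
Given such a sample, any $\beta n$ or more guesses are all correct with probability at most
\[\Big(1-\frac1{2\sqrt m}\Big)^{\beta n/2}\le\exp\Big(-\frac{\beta\sqrt m}{4c^2\ln m}\Big)<\frac14,\]
again for small $c$. The overall success probability is less than $1/2$, a contradiction.\qed

\appendix
\section{Proof of Proposition~\ref{prop:bag}}\label{app:bag}
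The argument combines the stability of bagging \cite{Bre,SBW} with a linearization of the loss, as in \cite{CLY}. Fix an empirical risk minimizer for each multiset of examples. The learner outputs the average of these minimizers over all subsets of its sample.

Draw $n=m+1$ examples. Let $I\subseteq[n]$ be a uniformly random subset, and let $\hat w_I$ be its minimizer. With the examples fixed, put
\[w_i^-=\E[\hat w_I\mid i\notin I],\qquad w_i^+=\E[\hat w_I\mid i\in I],\qquad g_i=\nabla f(w_i^-,x_i).\]
Let $w^\star$ minimize $F$. The optimality of $\hat w_I$ and convexity give
\[\frac12\sum_if(w^\star,x_i)\ge\E_I\sum_{i\in I}f(\hat w_I,x_i)\ge\frac12\sum_i\Big(f(w_i^-,x_i)+\ip{g_i}{w_i^+-w_i^-}\Big).\]
Let $\sigma_i=1$ if $i\notin I$, and $\sigma_i=-1$ otherwise. Then $w_i^--w_i^+=2\E_I[\sigma_i\hat w_I]$, and the $g_i$ do not depend on $I$. Hence
\[\sum_i\big(f(w_i^-,x_i)-f(w^\star,x_i)\big)\le2\,\E_I\Big\langle\sum_i\sigma_ig_i,\ \hat w_I\Big\rangle\le2n\,\Rad_n(\G).\]
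The point $w_i^-$ is the learner's output on the $m$ examples other than $x_i$, so it is independent of $x_i$. Taking expectations and dividing by $n$ proves the proposition.\qed

\end{document}
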